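# A Sharp Coverage Floor for Local-Linear Robust Bias-Corrected Intervals with a Plug-in Bandwidth and Monotone Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust bias-corrected intervals for regression discontinuity designs are usually computed at a regularized plug-in bandwidth. The theory for this practice requires the second derivative of the regression function to jump at the cutoff, which fails when the treatment has no effect. We ask how far coverage can fall without that requirement. We study the local-linear estimator with local-quadratic correction and the triangular kernel. In the Gaussian limit model with a nonrandom pilot bandwidth, suppose that the difference in curvature between the two sides does not shrink in magnitude with distance from the cutoff. Then the worst-case coverage of the nominal 95% interval is exactly $\mathbb P[|\mathcal N(1/2,1)|\le 1.96]\approx 92.1\%$, with no bound on any derivative. The same floor holds asymptotically in random samples, given three bounded derivatives and an asymptotically nonrandom pilot bandwidth of order $n^{-1/7}$. There it holds uniformly under the shape restriction, and at every fixed distribution without it. The critical value 2.182 raises the floor to 95%. In the Gaussian model, the floor is lost if one removes the shape restriction, the regularization, or the robust correction.

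**Keywords:** regression discontinuity, bias correction, plug-in bandwidth, uniform inference, shape restrictions.

**JEL:** C12, C14, C21.

## 1 Introduction

Inference in the regression discontinuity (RD) design commonly follows the procedure of Calonico, Cattaneo, and Titiunik (2012, 2014; henceforth CCT). A pilot regression estimates the jump in curvature at the cutoff. That estimate is used once to choose the main bandwidth, and again to correct the bias of the local-linear estimator. The robust standard error accounts for the second use but not for the first. This is harmless when the jump in curvature is large relative to its standard error, because the selected bandwidth is then nearly nonrandom. In a placebo test, however, or under a constant treatment effect, the jump in curvature is zero. The selected bandwidth then remains random in the limit, is dependent on the estimator, and is too large for the remaining bias to be ignored.

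In this paper, we show that the bandwidth selector itself limits the damage. By construction, it keeps the estimated leading bias below half a standard error. If the curvature difference next to the cutoff is no larger than in the rest of the pilot window, the worst that can happen is that the whole correction is spurious. This suggests a coverage floor of 92.1%, the coverage of a normal interval displaced by half a standard deviation. The argument is incomplete, because it ignores the randomness of the bandwidth: when the pilot regression underestimates the curvature, the displacement can be far greater than one half.

Our main theorem shows that the floor is nevertheless exact for the usual implementation: local-linear estimation, local-quadratic correction, the triangular kernel and CCT's regularization constant. In the Gaussian limit model, under the monotone curvature restriction stated in Section 2.3, it holds for every signal strength and every nonrandom pilot bandwidth. We then transfer it to random samples with an asymptotically nonrandom pilot bandwidth of order $n^{-1/7}$. For a fixed distribution with three continuous derivatives, no shape restriction is needed. The number 92.1% is also the coverage of the *conventional* interval at the infeasible mean-squared-error (MSE) optimal bandwidth. The worst case of the robust procedure thus equals the distortion it was designed to remove.

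Our results add to the literature on the coverage of RD intervals. Regularized plug-in bandwidths are due to Imbens and Kalyanaraman (2012), and Arai and Ichimura (2018) study bandwidth choice when the leading biases can cancel. Calonico, Cattaneo, and Farrell (2020, 2022) obtain coverage expansions, including uniform ones, for nonrandom bandwidths. Cavaliere, Gonçalves, Nielsen, and Zanelli (2025) shorten the robust interval, also for nonrandom bandwidths. For the data-driven interval, simulations in Armstrong and Kolesár (2018a) and Ghosh, Imbens, and Wager (2025) often show mild undercoverage; the latter report coverage between 90.1% and 95.2% in twelve calibrated designs. We know of no earlier determination of its worst-case coverage that allows the bandwidth to be random in the limit.

The closest work is Armstrong and Kolesár (2020). They show that the bias-to-standard-error ratio is one half at the minimax MSE bandwidth, and derive the critical value 2.18 when a curvature bound is supplied. We show that this critical value works for the robust statistic at the *estimated* bandwidth, with our shape restriction in place of the bound, and that it does not work for the conventional statistic. Some restriction is unavoidable (Low (1997)). Shape restrictions have been used for adaptive inference by Cai, Low, and Xia (2013) and, in RD designs, by Kwon and Kwon (2020). Armstrong and Kolesár (2018b) adjust critical values for arbitrary searches over bandwidths.

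Section 2 describes the procedure and the idea. Section 3 gives the exact results in the Gaussian model, and Section 4 treats random samples. Section 5 concludes. Proofs are in the Appendix.

## 2 Setup, Motivation and Overview

### 2.1 Model and Estimator

We observe a random sample $(Y_i,X_i)$, $i=1,\dots,n$, and unit $i$ is treated when $X_i\ge0$. Let $f$ be the density of $X_i$, $\mu(x)=\mathbb E[Y_i|X_i=x]$, $\varepsilon_i=Y_i-\mu(X_i)$ and $\sigma^2(x)=\mathbb V[Y_i|X_i=x]$. Write $\mu_+$ and $\mu_-$ for the two branches of $\mu$, and $\sigma_\pm^2$ for the limits of $\sigma^2$ at zero. Set
$$g(x)=\mu_+(x)-\mu_-(-x)\quad(x\ge0),\qquad \omega^2=\frac{\sigma_+^2+\sigma_-^2}{f(0)}.$$
The treatment effect at the cutoff is $\tau=g(0)$. We call $g''$ the *curvature contrast*.

All fits use the kernel $K(u)=(1-|u|)_+$. On each side, define:

- $\hat\mu_\pm(h)$, the intercept of the local-linear fit of $Y_i$ with bandwidth $h$;
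- $\mathcal B_\pm(h)$, the intercept of the same fit applied to $(X_i/h)^2$, whose limit is $\mathcal B=-1/10$;
- $\hat d_\pm(b)$, the coefficient on $X_i^2$ in the local-quadratic fit of $Y_i$ with pilot bandwidth $b$.

The bias-corrected estimator is
$$\hat\tau^{bc}(h,b)=\big[\hat\mu_+(h)-h^2\mathcal B_+(h)\hat d_+(b)\big]-\big[\hat\mu_-(h)-h^2\mathcal B_-(h)\hat d_-(b)\big].$$
The variance of a linear statistic $\sum_i l_iY_i$ is estimated by $\sum_i l_i^2\hat\sigma_i^2$. Here $\hat\sigma_i^2=\frac J{J+1}(Y_i-\bar Y_i)^2$, and $\bar Y_i$ averages the $J$ nearest neighbors of unit $i$ on its own side, with $J$ fixed. Let $\hat{\mathsf V}^{bc}(h,b)$ be this estimate for $\hat\tau^{bc}(h,b)$, and $\hat{\mathsf V}_\Delta$ the estimate for $\hat\Delta=\hat d_+(b)-\hat d_-(b)$.

Given $b$, the selector in Step 2 of CCT (2012, Section 4.2) is
$$\hat h=\left(\frac{\hat V}{4n\mathcal B^2\,(\hat\Delta^2+3\hat{\mathsf V}_\Delta)}\right)^{1/5},\tag{1}$$
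where $\hat V$ estimates the local-linear variance constant $24\omega^2/5$. The term $3\hat{\mathsf V}_\Delta$ is the regularization. We study
$$\hat T=\frac{\hat\tau^{bc}(\hat h,b)-\tau}{\sqrt{\hat{\mathsf V}^{bc}(\hat h,b)}}.$$
The robust interval with critical value $z$ covers $\tau$ when $|\hat T|\le z$.

### 2.2 The Plug-in Bandwidth and Its Potential Pitfalls

Suppose $b\asymp n^{-1/7}$. If $g''(0)\neq0$, then $\hat h$ is consistent for the MSE-optimal bandwidth, $\hat h/b\to_p0$, and $\hat T$ is asymptotically standard normal.

If $g''(0)=0$, the pilot $t$-statistic $\hat W=\hat\Delta/\hat{\mathsf V}_\Delta^{1/2}$ stays bounded in probability. Then $\hat h/b$ has a nondegenerate limit, and CCT's bias condition $nh^5b^2\to0$ fails.

### 2.3 Our Approach

Rearranging (1) gives the identity
$$\frac{|\hat h^2\mathcal B\hat\Delta|}{\sqrt{\hat V/(n\hat h)}}=\frac12\,\frac{|\hat W|}{\sqrt{\hat W^2+3}}<\frac12.\tag{2}$$
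A large pilot estimate, whether correct or not, produces a small bandwidth rather than a large correction.

To turn (2) into a statement about coverage, the pilot regression must not miss curvature that is concentrated at the cutoff. We therefore consider the restriction
$$|g''(x)|\ \text{ is nondecreasing in } x\ge0.\tag{3}$$
It allows every quadratic $g$ and every $g(x)=\tau+\theta x^k$ with $k\ge2$. It also holds when the effect is linear in the score and the untreated regression function has a monotone second derivative. It places no limit on the size of $g''$.

## 3 Worst-Case Coverage

### 3.1 Assumptions and Notation

The limit model, justified in Section 4, is
$$dG(t)=\gamma(t)\,dt+dB(t),\qquad t\ge0,$$
where $B$ is a standard Brownian motion and the target is $\gamma(0)$. Let $\mathcal C$ be the set of $\gamma\in C^2[0,\infty)$ for which $|\gamma''|$ is nondecreasing. This set is invariant under rescaling of both axes, so we lose nothing by setting the pilot bandwidth and the noise level to one. The main bandwidth is then the ratio $\alpha=h/b$.

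The equivalent kernels, supported on $[0,1]$, are
$$k_1(t)=6(1-t)(1-2t),\qquad k_2(t)=60(1-t)(1-8t+10t^2),$$
with $\int k_1^2=24/5$ and $\int k_2^2=2160/7$. The local-linear estimator, the pilot estimator and the pilot $t$-statistic are
$$A(\alpha)=\frac1\alpha\int k_1(t/\alpha)\,dG(t),\qquad D=\int k_2\,dG,\qquad W=\sqrt{7/2160}\;D.$$
Rule (1) becomes
$$\alpha(w)=\left(\frac7{18(w^2+3)}\right)^{1/5}\le\left(\frac7{54}\right)^{1/5}<\frac23.\tag{4}$$
For nonrandom $\alpha$, let $v(\alpha)$ be the ratio of the variance of $A(\alpha)+\alpha^2D/10$ to that of $A(\alpha)$. The robust statistic is
$$T=\frac{A(\alpha)+\alpha^2D/10-\gamma(0)}{\sqrt{24v(\alpha)/(5\alpha)}}\quad\text{evaluated at }\alpha=\alpha(W).$$

Let $Q_1=1-\frac95\alpha^2+\alpha^3$, and define
$$s=\frac{3}{\sqrt{14}}\,\alpha^{5/2},\qquad c=\frac{5\sqrt{14}}{12}\,\alpha^{1/2}Q_1,\qquad r=\frac{c+s}{\sqrt v}.$$
For $\alpha\le1$, $s$ is the standard deviation of the correction relative to that of $A(\alpha)$. The numbers $c$ and $r$ are the correlations of $W$ with the uncorrected and corrected estimators, and $v=1+2cs+s^2$.

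Through (4), we regard all of these as even functions of $w$. In particular $s=1/(2\sqrt{w^2+3})$, so $|sw|<1/2$. This is identity (2).

Let $U_1\sim\mathrm{Beta}(2,4)$, $U_2\sim\mathrm{Beta}(3,4)$ and $\lambda_0=\frac12\sqrt{7/2160}$. Define
$$\delta=\lambda_0\,\mathbb E\gamma''(U_2),\qquad \delta_1(\alpha)=\lambda_0\,\mathbb E\gamma''(\alpha U_1),\qquad \beta=\frac{s\,(\delta-\delta_1)}{\sqrt v}.$$
Thus $\delta$ measures curvature in the pilot window and $\delta_1$ measures it in the main window. Finally, let $\phi$ and $\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and
$$\mathsf C(z)=\Phi(z-\tfrac12)-\Phi(-z-\tfrac12).$$
Numerically, $\mathsf C(1.96)\approx0.9209$ and $\mathsf C(2.182)>0.95$.

### 3.2 The Coverage Floor

The first lemma gives the distribution of $T$ and the consequences of the shape restriction for its bias.

**Lemma 1.** Let $\gamma\in C^2[0,\infty)$.

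**(D)** $W\sim\mathcal N(\delta,1)$, and conditionally on $W=w$,
$$T\sim\mathcal N\big(r(w)\,(w-\delta)+\beta(w),\ 1-r(w)^2\big).$$

**(B)** If $\gamma\in\mathcal C$ and $\gamma''\ge0$, then $0\le\delta_1\le\delta$, and both $\delta_1$ and $\beta$ are nonincreasing in $|w|$.

The standardized bias $\beta(w)$ is unbounded over $\mathcal C$ for each $w$, and $T$ is not normal. Even so, the bound suggested by (2) is exact.

**Theorem 1.** In the Gaussian model, for every $z\in[1.95,2.2]$,
$$\inf_{\gamma\in\mathcal C}\ \mathbb P_\gamma\big[|T|\le z\big]=\mathsf C(z).$$
The infimum is approached along $\gamma(t)=\lambda t^3$ as $\lambda\to\infty$.

The next result shows that each of three ingredients is needed.

**Theorem 2.** In the Gaussian model, let $z\in[1.95,2.2]$.

**(a)** Without the shape restriction, the infimum of the coverage is zero, even over cubic polynomials.

**(b)** Without regularization, that is, with $\alpha^5=7/(18W^2)$, the infimum over $\mathcal C$ is at most $2\bar\Phi(\sqrt{7/18})<0.54$.

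**(c)** For the conventional statistic $(A(\alpha)-\gamma(0))/\sqrt{24/(5\alpha)}$ at $\alpha=\alpha(W)$, the infimum is strictly below $\mathsf C(z)$, even over quadratic polynomials.

**Remark 1.** The least favorable functions in Theorem 1 have no curvature at the cutoff. The local-linear estimator is then nearly unbiased, and the correction *introduces* a bias of half a standard error.

**Remark 2.** Regularization was proposed as a way to stabilize the bandwidth. Theorem 2(b) shows that it also matters for coverage. By (4), it keeps the main window inside the region that the pilot regression has examined. The proof of Lemma 1(B) uses the stronger fact that $\alpha\le2/3$, which the constant 3 just delivers.

## 4 Implementation Issues

### 4.1 Feasible Intervals in Random Samples

We allow the distribution $P_n$ of $(Y_i,X_i)$ to vary with $n$.

**Assumption 1.** For some $M<\infty$, every $P_n$ satisfies the following on $[-1/M,1/M]$.

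(a) $f$ is $M$-Lipschitz and $1/M\le f\le M$.

(b) $\sigma^2\ge1/M$, $\sigma^2$ is $M$-Lipschitz on each side of zero, and $\mathbb E[\varepsilon_i^4|X_i=x]\le M$.

(c) On its own side, each of $\mu_+$ and $\mu_-$ has three continuous derivatives, all bounded by $M$.

**Assumption 2.** The pilot bandwidth satisfies $b/b_n\to_p1$, where $b_n$ is nonrandom and $n^{1/7}b_n$ is bounded away from zero and infinity. In addition, $\hat V/\omega^2\to_p24/5$.

The procedure does not use $M$.

**Theorem 3.** Suppose Assumptions 1–2 hold, and let $z\in[1.95,2.2]$.

**(U)** If every $P_n$ satisfies (3) on $[0,1/M]$, then $\liminf_n P_n[|\hat T|\le z]\ge\mathsf C(z)$.

**(P)** If $P_n$ does not vary with $n$, the same conclusion holds without (3).

**(S)** Let $b=C_bn^{-1/7}$ for a constant $C_b>0$. Let $X_i$ be uniform on $[-1,1]$ and $Y_i=\theta X_i^3+\varepsilon_i$, with $\varepsilon_i$ standard normal and independent of $X_i$. Then
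$$\lim_{\theta\to\infty}\ \lim_{n\to\infty}\mathbb P[|\hat T|\le z]=\mathsf C(z).$$

Because (U) covers all sequences, it is a uniform statement for each $M$. By (S), neither (U) nor (P) holds for all $M$ with a larger constant.

**Remark 3.** There is no treatment effect in (S). For a pilot bandwidth $C_bn^{-1/7}$, the supremum of the limiting rejection probability of a nominal 5% placebo test, over fixed distributions satisfying the assumptions, is therefore $1-\mathsf C(1.96)\approx7.9\%$.

### 4.2 Choice of Critical Value and Pilot Bandwidth

Replacing 1.96 by 2.182 gives asymptotic coverage of at least 95% in cases (U) and (P), and lengthens the interval by about 11%. When $g''(0)\ne0$ is fixed, the proof shows that $\hat h$ is consistent and that the robust and conventional standard errors are equivalent. To first order, the interval is then as long as the MSE-optimal interval of Armstrong and Kolesár (2020) computed with $|g''(0)|$ as the known bound on $|g''|$.

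**Remark 4.** Assumption 2 allows rule-of-thumb pilot bandwidths whose constant converges to a positive limit. At a fixed distribution it also allows CCT's own pilot selector under their consistency conditions, which include a nonzero third-derivative contrast. The relevant contrast is $g'''(0)=\mu_+'''(0)+\mu_-'''(0)$, as in CCT (2014), and it need not vanish when there is no effect. We claim only the lower bound for that selector, not sharpness. Pilot bandwidths that remain random in the limit are not covered.

## 5 Final Remarks

The regularized plug-in bandwidth was designed for point estimation. Combined with the robust correction, it also gives a coverage guarantee. Under monotone curvature and with a nonrandom pilot bandwidth, the worst-case coverage of the local-linear triangular-kernel interval in the limit model is exactly $\mathsf C(1.96)\approx92.1\%$.

Identity (2) holds for every kernel and polynomial order $p$, with $1/\sqrt{2p+2}$ in place of $1/2$. Our proof uses explicit features of the local-linear triangular case, and we have not established the corresponding floor in other cases.

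## Appendix: Proofs

Throughout, $Z$ is standard normal. Every decimal is a rounded value of an explicit expression; no simulation or numerical integration beyond the normal distribution function is used.

### A.1 Two Preliminary Lemmas

Let $Q_2=1-\frac97\alpha^2+\alpha^3$. From the definitions,
$$cs=\tfrac54\alpha^3Q_1,\qquad (c+s)s=\tfrac54\alpha^3Q_2,\qquad \frac sc=\frac{18\alpha^2}{35Q_1},\qquad \frac s{c+s}=\frac{18\alpha^2}{35Q_2},$$
$$v=1+\tfrac52\alpha^3-\tfrac{27}7\alpha^5+\tfrac52\alpha^6,\qquad \Big|\frac{d\log\alpha}{dw}\Big|=\frac{2|w|}{5(w^2+3)}\le\min\Big\{\frac{4s}5,\frac2{5|w|}\Big\}.\tag{5}$$
We use the following values.

| $w$ | $\alpha$ | $s$ | $c$ | $r$ | $\sqrt v$ |
|---|---|---|---|---|---|
| 0 | 0.66457 | 0.28868 | 0.6336 | 0.7661 | 1.20380 |
| 2 | 0.56098 | 0.18898 | 0.7124 | 0.7890 | 1.14235 |
| 4.8 | 0.43136 | 0.09798 | 0.7632 | 0.7999 | 1.07664 |
| 7 | 0.37563 | 0.06934 | 0.7635 | 0.7902 | 1.05389 |
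| 10.5 | 0.32148 | 0.04698 | 0.7489 | 0.7685 | 1.03565 |

**Lemma A1.** For $0<\alpha\le2/3$:

(a) $Q_1$ and $Q_2$ decrease in $\alpha$, while $v$, $\alpha/v$ and $s/c$ increase. In particular, $s/c\le0.456$ for all $w$.

(b) The derivative with respect to $\log\alpha$ lies in $[-1,\frac12]$ for $\log c$, is at most $\frac12$ for $\log r$, and is at most $\frac52$ for $\log\frac s{c+s}$.

(c) $c\le r\le c+s$ and $\sqrt v\ge1+cs$.

(d) As functions of $|w|$, both $r$ and $c$ first increase and then decrease. Their peaks are at $w_r\in(3.9,4.3)$ and $w_c\in(5.5,6)$, with $r(w_r)<0.801$ and $c(w_c)<0.7653$.

*Proof.* The claims about $Q_1$, $Q_2$ and $s/c$ are immediate. With primes denoting derivatives in $\alpha$,
$$\alpha v'=\tfrac{15}2\alpha^3\big(1-\tfrac{18}7\alpha^2+2\alpha^3\big)>0,\qquad v-\alpha v'\ge1-5\alpha^3+7\alpha^5>0.$$
This proves (a). Part (b) follows from (a) and the bounds $-\alpha Q_1'\le0.712$, $Q_1\ge0.496$, $-\alpha Q_2'\le0.28$ and $Q_2\ge0.72$. Part (c) follows from $v\ge1$, $c\le1$ and $1-r^2=(1-c^2)/v$.

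For (d), $c'$ has the sign of $1-9\alpha^2+7\alpha^3$. This polynomial decreases, equals $0.008$ at $\alpha=0.40$, and is negative at $0.41$. At $\alpha=0.40$ we have $c=0.76515$, and $c'\le0.01$ on $[0.40,0.41]$.

Next, $(\log r)'=Q_3/(2\alpha vQ_2)$, where
$$Q_3=1-\tfrac{45}7\alpha^2+2\alpha^3+9\alpha^5-\tfrac52\alpha^6-\tfrac92\alpha^8+\tfrac52\alpha^9.$$
On $(0,\frac12]$, $Q_3'\le\alpha(-\frac{90}7+6\alpha+45\alpha^3)<0$. On $[\frac12,\frac23]$, $Q_3$ is at most the sum of its first four terms, which is convex there and negative at both endpoints. Also $Q_3(0.45)=0.0201$ and $Q_3(0.46)<0$. At $\alpha=0.45$ we have $r=0.80071$, and $(\log r)'\le0.03$ on $[0.45,0.46]$. Converting to $w$ by (4) gives (d). ∎

For $0\le\rho\le0.801$, put $\sigma_\rho=\sqrt{1-\rho^2}$ and
$$\Psi_\rho(m)=\mathbb P\big[|m+\sigma_\rho Z|>z\big].$$
This function is even, increases in $|m|$, and satisfies $|\Psi_\rho'|\le\phi(0)/\sigma_\rho\le0.67$. Also $\mathbb E\Psi_\rho(\rho Z+m)=\Psi_0(m)$ and $\Psi_0(\frac12)=1-\mathsf C(z)$.

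The next lemma measures the effect of letting the correlation depend on the data. It is an integrated form of Plackett's (1954) identity.

**Lemma A2.** Let $\rho:\mathbb R\to[0,0.801]$ be piecewise $C^1$ with bounded variation and finitely many jumps. For every real $u$,
$$\int\phi(x)\,\Psi_{\rho(x)}(\rho(x)x+u)\,dx=\Psi_0(u)+I,\qquad I=\int\phi(x)\,\Psi_\rho'(\rho x+u)\,d\rho.$$
The last integral is taken along the graph of $\rho$, with jumps filled in by vertical segments. For $u\in[0,\frac12]$ and $z\le2.2$, its integrand satisfies
$$-0.67\,\phi(z+u)\,e^{-(|x|-2.2)_+^2/2}\ \le\ \phi(x)\Psi_\rho'(\rho x+u)\ \le\ \frac{\phi(0)}{\sigma_\rho}\,\phi(z-u).\tag{6}$$

*Proof.* Let $H(x,\rho)=\int_{-\infty}^x\phi(y)\Psi_\rho(\rho y+u)\,dy$. The heat equation gives $\partial_\rho\Psi_\rho=-\rho\Psi_\rho''$. Hence
$$\partial_\rho H=\int_{-\infty}^x\phi(y)\big(y\Psi_\rho'-\rho\Psi_\rho''\big)dy=-\phi(x)\Psi_\rho'(\rho x+u).$$
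Integrate $dH$ along the graph, on which $H$ runs from $0$ to $\Psi_0(u)$. This gives the identity. For (6), write
$$\phi(x)\Psi_\rho'(\rho x+u)=\frac{\phi(z-u)}{\sigma_\rho}\phi\Big(\frac{x-\rho(z-u)}{\sigma_\rho}\Big)-\frac{\phi(z+u)}{\sigma_\rho}\phi\Big(\frac{x+\rho(z+u)}{\sigma_\rho}\Big),$$
and use $\rho(z+u)\le2.2$ and $\sigma_\rho\le1$. ∎

### A.2 Proof of Lemma 1

The moments of $k_1$ of orders $0,1,2,3$ are $1,0,-\frac1{10},-\frac1{10}$. Those of $k_2$ of orders $0,1,2$ are $0,0,1$. For $\alpha\le1$ it follows that
$$\mathrm{Cov}(A(\alpha),D)=\int k_1(t)k_2(\alpha t)\,dt=60Q_1,$$
which gives the stated meanings of $c$, $r$ and $v$. Direct integration gives
$$\int_t^1(y-t)k_1(y)\,dy=-t(1-t)^3,\qquad\int_t^1(y-t)k_2(y)\,dy=30t^2(1-t)^3.$$
By Taylor's formula, for every $\alpha>0$,
$$\mathbb EA(\alpha)-\gamma(0)=-\frac{\alpha^2}{20}\,\mathbb E\gamma''(\alpha U_1),\qquad\mathbb ED=\frac12\,\mathbb E\gamma''(U_2).$$
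Thus $\mathbb EW=\delta$, and the standardized bias of $A(\alpha)$ is $-s\delta_1$.

The process $A(\cdot)-\mathbb E[A(\cdot)|W]$ is independent of $W$. With $x=w-\delta$, we obtain
$$\sqrt v\,T\mid W=w\ \sim\ \mathcal N\big(cx+sw-s\delta_1,\ 1-c^2\big).\tag{7}$$
This is (D).

For (B), $U_1$ is stochastically smaller than $U_2$, and $\gamma''$ is nonnegative and nondecreasing. So $0\le\delta_1\le\delta$, and $\delta_1$ is nondecreasing in $\alpha$.

Now $\beta$ is a constant multiple of $\alpha^2(\delta-\delta_1)\sqrt{\alpha/v}$. By Lemma A1(a), it suffices to show that $\alpha^2(\delta-\delta_1)$ is nondecreasing in $\alpha$. Let $F_1,F_2,F_3$ be the distribution functions of $U_1$, $U_2$ and $U_3\sim\mathrm{Beta}(3,3)$. Then
$$\delta-\delta_1=\lambda_0\int\big[F_1(y/\alpha)-F_2(y)\big]\,d\gamma''(y).$$
One checks that $2F_1(t)-tF_1'(t)=2F_3(t)$. Hence, with $t=y/\alpha$,
$$\partial_\alpha\big\{\alpha^2[F_1(y/\alpha)-F_2(y)]\big\}=2\alpha\big[F_3(t)-F_2(\alpha t)\big].$$
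On $(0,1)$, the ratio of the density of $U_2/\alpha$ to that of $U_3$ is $2\alpha^3(1-\alpha t)^3/(1-t)^2$. Its derivative has the sign of $2-3\alpha+\alpha t$, which is positive for $\alpha\le2/3$. Beyond $t=1$ only $U_2/\alpha$ has mass. So $U_2/\alpha$ is stochastically larger than $U_3$, and $F_3(t)\ge F_2(\alpha t)$. ∎

### A.3 Proof of Theorem 1

By symmetry, assume $\gamma''\ge0$. Write $x=w-\delta$ and $m=rx+\beta$. By Lemma 1, the noncoverage probability is
$$\Pi=\int\phi(x)\,\Psi_r(m)\,dx.$$

For $\gamma=\lambda t^3$ we have $\delta_1=\frac79\alpha\delta$. As $\lambda\to\infty$ with $x$ fixed, $\alpha\to0$, $r\to0$ and $\beta\to\frac12$. So $\Pi\to\Psi_0(\frac12)$ by dominated convergence.

It remains to prove $\Pi\le\Psi_0(\frac12)$ on $\mathcal C$. We compare $T$ with a statistic whose bias is a constant below $\frac12$, and show that the resulting margin exceeds the term $I$ in Lemma A2.

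**Step 1: The conditional mean changes sign once.** Let
$$\kappa=\Big(1-\frac{\delta_1}\delta\Big)\frac s{c+s},$$
with $\kappa=0$ if $\delta=0$. Then $0\le\kappa<\frac13$ and $m=r\,[w-\delta(1-\kappa)]$.

For $w>0$, the factor $1-\delta_1/\delta$ is nondecreasing and locally Lipschitz. Lemma A1(b) and (5) therefore give $-w\,d\kappa/dw\le\kappa$. Hence $1-\kappa+w\,d\kappa/dw\ge\frac13$, and $w/(1-\kappa)$ is strictly increasing.

It follows that there is $w_0\in[0,\delta]$ with $m<0$ for $w<w_0$ and $m>0$ for $w>w_0$. Put $\beta_0=\beta(w_0)$. With $r,s,c$ evaluated at $w_0$,
$$\beta_0=r\,(\delta-w_0),\qquad\delta\le w_0\Big(1+\frac sc\Big),\qquad\beta_0\le\frac{w_0\,rs}c.\tag{8}$$

**Step 2: The margin.** Define
$$\bar w=\max\{10.5,\ 1.5\delta\},\qquad\epsilon=1.95\big(\sqrt{v(\bar w)}-1\big),\qquad\beta_1=\tfrac12-\epsilon,\qquad\phi_1=\phi(z-\beta_1).$$
Then $\epsilon\le0.07$, $\beta_1\ge0.43$ and $\phi_1\ge0.083$. Also $\phi(z+\beta_1)=e^{-2z\beta_1}\phi_1\le0.187\phi_1$ and $\phi(z)\ge0.0354$.

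The function $\Psi_0$ is convex on $[0,\frac12]$, with $\Psi_0'(u)=\phi(z-u)-\phi(z+u)$. Therefore
$$\Psi_0(\tfrac12)-\Psi_0(\beta_1)\ge0.813\,\epsilon\phi_1,\qquad\Psi_0(\tfrac12)-\Psi_0(0.35)\ge0.15\,\Psi_0'(0.35)\ge0.207\,\phi(z).\tag{9}$$

**Step 3: Comparison with a constant bias.** Let $u=\min\{\beta_0,\beta_1\}$. Define $\rho$ as follows.

- If $\beta_0\le\beta_1$, set $\rho=r$ everywhere.
- If $\beta_0>\beta_1$, set $\rho=r$ for $w\le w_0$ and $\rho=c$ for $w>w_0$.

We claim that
$$\Psi_r(m)\le\Psi_\rho(\rho x+u)\qquad\text{for }-w_0\le w\le\bar w.\tag{10}$$
For $|w|\le w_0$, Lemma 1(B) gives $rx+u\le m\le0$, and (10) follows. For $w>w_0$ and $\beta_0\le\beta_1$, it gives $0\le m\le rx+u$, and again (10) follows.

Finally, let $w_0<w\le\bar w$ and $\beta_0>\beta_1$. By (7) and $sw<\frac12$, we have $0\le\sqrt v\,m\le cx+\beta_1+\epsilon$. Moreover $z\sqrt v\ge z+\epsilon$. Hence
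$$\Psi_r(m)=\mathbb P\big[|\sqrt v\,m+\sigma_cZ|>z\sqrt v\big]\le\Psi_c\big((\sqrt v\,m-\epsilon)_+\big)\le\Psi_c(cx+\beta_1).$$
This proves (10).

The integrand of $I$ has the sign of $\rho x+u$. Thus $I\le I_++I_-$, where $I_+$ is the contribution from increases of $\rho$ on $\{\rho x+u>0\}$, and $I_-$ is the contribution from decreases of $\rho$ on $\{\rho x+u<0\}$. The latter set lies in $\{w<\delta\}$.

**Step 4: The case $\delta\le7$.** Here $\epsilon\ge0.0695$, so the first margin in (9) is at least $0.056\,\phi_1$.

Consider first $w<-w_0$. The ratio $\beta/s$ is nondecreasing in $|w|$, and $|d\log s/dw|\le1/\sqrt{12}$. So
$$0\le\beta_0-\beta(w)\le\beta_0\,(|w|-w_0)/\sqrt{12}.$$
Since $m<0$ there, $|m|\le|rx+u|+\beta_0-\beta(w)$. Thus (10) holds on this region up to an error whose integral is at most
$$F=\frac{0.67}{\sqrt{12}}\,\beta_0\,\mathbb E(Z-y)_+,\qquad y=\delta+w_0.$$
By (8) and Lemma A1, $y=2w_0+\beta_0/r(w_0)\ge6.7\beta_0$. Hence $F\le0.029\,y\,\mathbb E(Z-y)_+$. The inequalities $y(Z-y)_+\le Z_+^2/4$ and $\mathbb E(Z-y)_+\le\phi(y)/(1+y^2)$ give
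$$F\le0.0037\ \text{ always},\qquad F\le0.0003\ \text{ if }\beta_0\ge0.35,\qquad F\le10^{-6}\ \text{ if }w_0\ge2.$$
The region $w>\bar w$ has probability at most $\bar\Phi(3.5)<0.000233$. By (10) and Lemma A2,
$$\Pi\le\Psi_0(u)+E,\qquad E=I_++I_-+F+0.000233.$$

The function $r$ increases only on $w<-w_r$ and on $(0,w_r)$. The first region does not contribute to $I_+$, because there $r|x|\ge c|w|\ge s|w|/0.456>\frac12$. On the second, $r$ rises by at most $0.035$. The total decrease of $r$ on $w\le7$ is at most $0.035+0.011=0.046$. So when $\rho=r$, (6) gives
$$I_++I_-\le0.0235\,\phi(z-u)+0.031\,\phi(z+u).$$
There are three subcases.

*(i) $\beta_0\le0.35$.* Here $\phi(z-u)\le2.04\,\phi(z)$. Hence $E\le(0.048+0.031+0.112)\,\phi(z)<0.207\,\phi(z)$, and the second bound in (9) applies.

*(ii) $0.35<\beta_0\le\beta_1$.* Here $\phi(z-u)\le\phi_1$ and $\phi(z+u)\le0.256\,\phi_1$. Hence $E\le(0.0235+0.008+0.007)\,\phi_1<0.056\,\phi_1$.

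*(iii) $\beta_0>\beta_1$.* We first show that $w_0>2$. On $(0,2]$, Lemma A1(b) and (5) give
$$\frac{d\log(ws/c)}{dw}\ge\frac{3/w-2w/5}{w^2+3}>0.$$
So $w_0\le2$ would imply, by (8), that $\beta_0\le0.801\times0.378/0.7123<0.43$. This contradicts $\beta_0>\beta_1$.

Because $rx+u\le0$ on $|w|\le w_0$, only the increase of $c$ beyond $w_0$ contributes to $I_+$. That increase is at most $0.053$, and $\phi(0)/\sigma_c\le0.63$. Hence $I_+\le0.0334\,\phi_1$.

The total decrease of $\rho$ on $w\le7$ is at most $0.137$: it is at most $0.046$ from $r$, $0.089$ from the jump, and $0.002$ from $c$. Hence $I_-\le0.67\times0.137\times0.187\,\phi_1\le0.0172\,\phi_1$.

Altogether, $E\le(0.0334+0.0172+0.003)\,\phi_1<0.056\,\phi_1$.

In each subcase, (9) gives $\Pi\le\Psi_0(\frac12)$.

**Step 5: The case $\delta>7$.** By (8), $w_0\ge\delta/1.456>4.8$, so $s/c\le0.129$ at $w_0$. Using (8) again, together with $r\le c+s$,
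$$w_0\ge\delta/1.129>6,\qquad\beta_0\le\tfrac12(1+s/c)\le0.565.$$
Redefine $\rho$ to equal $r(\delta/2)$ for $w<\delta/2$. Since (10) holds on $[\delta/2,3\delta/2]$,
$$\Pi\le\Psi_0(u)+I_++I_-+2\bar\Phi(\delta/2).$$
We have $I_+=0$, because $\rho x+u\le0$ on $[\delta/2,w_0]$ and $\rho$ is nonincreasing from $w_0$ onward.

Let $\bar\alpha=\alpha(\bar w)$. By Lemma A1(c) and $Q_1(\bar\alpha)\ge0.847$,
$$\epsilon\ge2.06\,\bar\alpha^3\ge0.068\,(7/\delta)^{6/5}.$$
Since $\delta^{6/5}\bar\Phi(\delta/2)$ decreases for $\delta\ge7$, this gives $2\bar\Phi(\delta/2)\le0.007\,\epsilon$.

For $0<w\le\bar w$, we also have $rs\le\frac54\alpha^3\le0.607\,\epsilon\,(\bar w/w)^{6/5}$. Consequently
$$rs\le2.27\,\epsilon\ \text{ on }[\delta/2,\delta],\qquad rs\le1.15\,\epsilon\ \text{ at }w_0.$$

Away from the jump, Lemma A1(b) and (5) give $-d\rho/dw\le\frac25rs$. By (6), the continuous part of $I_-$ is at most
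$$0.67\,\phi(z+u)\times0.4\times2.27\,\epsilon\times\big(2.2+\sqrt{\pi/2}\big)\le2.11\,\epsilon\,\phi(z+u).$$

A jump occurs only if $\beta_0>\beta_1$. It is located at $x_0=-\beta_0/r$ and has size $r-c\le s$, where $r,c,s$ are evaluated at $w_0$. Along it, $\rho x_0+\beta_1\ge-(\beta_0-\beta_1)\ge-0.135$.

For $|\xi|\le0.135$, $\Psi_\rho''(\xi)$ is the sum of the two terms $t\sigma_\rho^{-3}\phi(t/\sigma_\rho)$ with $t=z\pm\xi\ge1.815$. Since $y^3\phi(y)$ decreases for $y\ge\sqrt3$, each term is at most $t\phi(t)\le0.14$. In addition, $\phi(x_0)\le\phi(1)/|x_0|\le0.242\,r/\beta_0$. The jump therefore contributes at most
$$0.28\times0.242\,\Big(1-\frac{\beta_1}{\beta_0}\Big)\,rs\le0.019\,\epsilon.$$

Collecting terms,
$$\Pi\le\Psi_0(u)+2.11\,\epsilon\,\phi(z+u)+0.026\,\epsilon.$$
The right side is convex in $u\in[0,\beta_1]$, so it suffices to check the endpoints. At $u=\beta_1$, the last two terms sum to at most $(0.395+0.314)\,\epsilon\phi_1<0.813\,\epsilon\phi_1$. At $u=0$, they sum to at most $(0.148+0.052)\,\phi(z)<0.207\,\phi(z)$. By (9), $\Pi\le\Psi_0(\frac12)$. ∎

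### A.4 Proof of Theorem 2

(a) Take $\gamma(t)=\lambda(t^3-\frac97t^2)$. Then $\delta=0$ and $\delta_1=6\lambda\lambda_0(\frac\alpha3-\frac37)$. As $\lambda\to\infty$, the law of $W$ is unchanged and $\beta(w)\to\infty$ for every $w$. By Lemma 1(D), the coverage tends to zero.

(b) Take $\gamma(t)=\lambda(t-1)_+^3$, which belongs to $\mathcal C$. Then $W\sim\mathcal N(0,1)$. When $0<W^2<7/18$ we have $\alpha>1$, so the bias of $A(\alpha)$ diverges with $\lambda$, while every other term of the statistic is unchanged. The limiting coverage is thus at most $\mathbb P[W^2\ge7/18]$.

(c) For quadratic $\gamma$ we have $\delta_1=\delta$. The noncoverage probability is $\mathbb E\Psi_c(cZ-\delta s)$, with $c$ and $s$ evaluated at $\delta+Z$. Let $\delta\to\infty$ and put $c_\delta=c(\delta)\asymp\delta^{-1/5}$. On $|Z|\le\delta/2$, whose complement has exponentially small probability,
$$\delta s=\frac12-\frac Z{2\delta}+O\Big(\frac{1+Z^2}{\delta^2}\Big),\qquad c=c_\delta+O\Big(\frac{|Z|}\delta\Big).$$
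The noncoverage probability is therefore
$$\mathbb E\Psi_c(cZ-\tfrac12)+\frac1{2\delta}\,\mathbb E\big[Z\,\Psi_{c_\delta}'(c_\delta Z-\tfrac12)\big]+O(\delta^{-2}).$$
Gaussian integration by parts shows that the second expectation equals $c_\delta\Psi_0''(\frac12)$.

Apply Lemma A2 to the first expectation. At $w=\delta+x$ with $x$ fixed, $dc/dw\sim-c_\delta/(5\delta)$. This derivative is $O(c_\delta/\delta)$ uniformly on $|x|\le\delta/2$ and is bounded everywhere. By dominated convergence, the noncoverage probability equals
$$\Psi_0(\tfrac12)+\frac{c_\delta}\delta\Big[\tfrac15\Psi_0'(\tfrac12)+\tfrac12\Psi_0''(\tfrac12)+o(1)\Big].$$
This exceeds $\Psi_0(\frac12)$ for large $\delta$. ∎

### A.5 Proof of Theorem 3

It suffices to argue along subsequences on which $f(0)$, $\sigma_\pm^2$ and $n^{1/7}b_n$ converge.

Let $R_\pm(x)$ be the remainder of $\mu_\pm(\pm x)$ after its quadratic Taylor polynomial at zero. The functions $t\mapsto\sqrt{nb_n}\,R_\pm(b_nt)/\omega$ have uniformly bounded third derivatives on $[0,2]$, because $nb_n^7$ is bounded. By the Arzelà–Ascoli theorem, we may assume that they converge in $C^2[0,2]$ to limits $\zeta_\pm$. We may also assume that
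$$\vartheta_n=\frac{\sqrt{nb_n^5}\;g''(0)}{2\omega}\to\vartheta\in[-\infty,\infty].$$

**Step 1: Partial sums.** Let $\ell_n\to0$ be nonrandom with $n\ell_n\to\infty$, and put $\mathbf 1_i^\pm(t)=\mathbf 1(0\le\pm X_i\le t\ell_n)$. Jointly, in the uniform norm on $[0,2]$,
$$\frac{\sum_i\mathbf 1_i^\pm(t)}{n\ell_nf(0)}\to_pt,\qquad\frac{\sum_i\mathbf 1_i^\pm(t)\,\hat\sigma_i^2}{n\ell_nf(0)\,\sigma_\pm^2}\to_pt,\qquad\frac{\sum_i\mathbf 1_i^\pm(t)\,\varepsilon_i}{\sigma_\pm\sqrt{n\ell_nf(0)}}\Rightarrow B_\pm(t),\tag{11}$$
where $B_+$ and $B_-$ are independent Brownian motions.

The first two processes are monotone, so pointwise convergence suffices for them. The first limit follows from Chebyshev's inequality.

For the second, with probability tending to one all the relevant neighbors lie within $3\ell_n$ of zero. Conditionally on the scores, the corresponding $\hat\sigma_i^2$ then have means $\sigma_\pm^2+o(1)$ and bounded variances. In the order of the scores they are $2J$-dependent, so Chebyshev's inequality applies again.

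The third limit is the invariance principle for independent summands, applied conditionally on the scores. The fourth-moment bound gives Lindeberg's condition.

Apart from the regression function, every sum that enters the estimators and their standard errors has weights of the form $t^jK(t/a)$ or $t^jK(t/a)K(t/a')$, where $t=|X_i|/\ell_n$. These weights are uniformly Lipschitz when $a,a'$ range over a compact subset of $(0,2]$. Integration by parts therefore turns (11) into convergence of all these sums, uniformly over such bandwidths.

The quadratic Taylor polynomials contribute exactly $\tau$ to $\hat\tau^{bc}$ and exactly $g''(0)/2$ to $\hat\Delta$. Only the remainders $R_\pm$, which are $O((nb_n)^{-1/2})$, and the errors need to be approximated.

**Step 2: Finite $\vartheta$.** Take $\ell_n=b_n$. By Step 1, the normalized estimators and standard errors converge jointly, locally uniformly in $(h/b_n,b/b_n)$, to their counterparts in Section 3.1 with
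$$\gamma(t)=\vartheta t^2+\zeta_+(t)-\zeta_-(t),\qquad B=\frac{\sigma_+B_+-\sigma_-B_-}{\sqrt{\sigma_+^2+\sigma_-^2}}.$$
By (1) and Assumption 2, $(\hat h/b_n,\,b/b_n)\Rightarrow(\alpha(W),1)$ jointly with them. Since $\alpha(W)>0$, the continuous mapping theorem gives $\hat T\Rightarrow T$. The law of $T$ is continuous by Lemma 1(D), so the coverage converges to $\mathbb P_\gamma[|T|\le z]$. This probability depends only on the restriction of $\gamma$ to $[0,1]$.

**Step 3: Infinite $\vartheta$.** Now $2\hat\Delta/g''(0)\to_p1$ and $\hat{\mathsf V}_\Delta/\hat\Delta^2\to_p0$. So $\hat h/h_n\to_p1$, where
$$h_n^5=\frac{480\,\omega^2}{n\,g''(0)^2},\qquad\frac{h_n}{b_n}\to0,\qquad nh_n\to\infty.$$
Apply Step 1 with $\ell_n=h_n$ and with $\ell_n=b_n$. The quantity $\sqrt{nh_n}(\hat\tau^{bc}-\tau)$ differs from the normalized local-linear estimator computed from the errors alone by
$$O_p\Big(\sqrt{nh_n}\,\big[h_n^3+h_n^2b_n+h_n^2(nb_n^5)^{-1/2}\big]\Big)=O_p\big((h_n/b_n)^{5/2}\big)=o_p(1).$$
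By the triangle inequality, the robust and conventional standard errors differ by $O_p(h_n^2(nb_n^5)^{-1/2})=o_p((nh_n)^{-1/2})$. Hence $\hat T\Rightarrow\mathcal N(0,1)$, and the limiting coverage exceeds $\mathsf C(z)$.

**Step 4: Conclusion.** Under (U), restriction (3) is preserved by $C^2$ limits, so Theorem 1 applies in Step 2.

Under (P), there are two possibilities. If $g''(0)\neq0$, Step 3 applies. If $g''(0)=0$, Step 2 applies with $\gamma$ a multiple of $t^3$, which belongs to $\mathcal C$.

Under (S), $g(x)=2\theta x^3$ and $\omega=2$. Step 2 applies along the whole sequence with $\gamma(t)=\theta C_b^{7/2}t^3$, and the last assertion of Theorem 1 completes the proof. ∎
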